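# Counting lost papers in a mean-field model of academic collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bibliographic database holds only part of an author's output, and does not say where the omissions are. In the mean-field model of Mukherjee, Sadhukhan and Chatterjee, a lost paper still influences the choice of later co-authors. We ask whether the lost papers can be counted and located from the author lists that survive. We consider one infinite career, with losses independent of the co-author sets and a pool of colleagues whose size tends to infinity. Among linear models with probabilities in $(0,1)$ and positive slopes satisfying an explicit non-resonance condition, a surviving set of any positive density determines the true serial numbers of all but finitely many surviving papers. It also determines the parameters of all but finitely many papers, lost ones included. Among non-parametric models with probabilities in $(0,1)$ and finitely many losses, the number of losses is identifiable provided certain odds ratios are not eventually periodic. For linear models, the exceptions are exactly those that eventually become memoryless or a Pólya urn. For generic non-parametric models and arbitrary losses, we find the least serial number compatible with the data. It is the true one for every surviving paper if and only if no gap is longer than the career preceding it.

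## 1. Introduction

Empirical studies of collaboration rely on incomplete publication records. Many careers began before the arXiv existed, and many later papers were never posted there. This matters for any model in which future collaboration depends on past collaboration. In the model of Mukherjee et al. (2023), a colleague joins an author's $n$-th paper with probability $F_n(k)$, where $k$ is the number of papers the two have already written together. Their estimators, which they apply to arXiv data, take both $n$ and $k$ as observed. Once papers are missing, neither is.

Related difficulties have been studied elsewhere. An unobserved beginning is the initial conditions problem of Heckman (1981). Barsotti et al. (2014) recover a homogeneous Markov chain observed after unknown i.i.d. delays, using known zeros of its transition matrix. Perets et al. (2023) learn homogeneous hidden Markov models with omissions at unknown places. Their methods take as input the original length or information about the omission probabilities, and they point out that the omission rate is confounded with the transition matrix. Mlikota (2026) studies autoregressions whose latent frequency is unknown. To our knowledge, no existing result covers our situation, in which every step has its own unknown parameters and the omissions form a single unknown set.

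In this work, we show that reinforcement can make the lost papers visible. For the linear sub-model, we construct a rational function from the surviving author lists. Under a non-resonance condition, its degree is one more than the number of papers lost between two given survivors, and its poles give their slopes. This leads to identification of all but an initial part of the career, however small the positive density of survivors. For the non-parametric model, we give an explicit condition under which finitely many losses can be counted, and a sharp generic limit on the length of the gaps.

Several of our tools are classical. Ranks of past–future matrices, and linear maps between equivalent hidden chains, come from Gilbert (1959) and Ito et al. (1992). Proving generic rank conditions by specialising parameters follows Allman et al. (2009) and Huang et al. (2016), whose hidden Markov theorems concern stationary chains on a fixed state space. We use past outcomes as instruments, as in Anderson and Hsiao (1981), and Loewner matrices for rational interpolation, as in Antoulas and Anderson (1986).

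Section 2 sets out the model and our estimators, and Section 3 introduces three indices. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the appendices.

## 2. Set-up and methodology

### 2.1. The model with lost papers

An author writes infinitely many papers at the events of a Poisson process with intensity $\lambda(t)$. She has $L$ colleagues. For a given colleague, let $\xi_n$ indicate co-authorship of paper $n$, and put $m_n=\xi_1+\dots+\xi_n$. Then
$$\mathbb P(\xi_n=1\mid \xi_1,\dots,\xi_{n-1})=F_n(m_{n-1}).\tag{1}$$
The sequences belonging to different colleagues are i.i.d. and independent of the event times. We call $F$ *interior* if $0<F_n(k)<1$ for all $0\le k<n$.

The *linear sub-model* is $F_n(k)=a_nk+b_n$. When $a_n\ne0$, write $\alpha_n=1/a_n$ and $\beta_n=b_n/a_n$. A linear model is *non-resonant* if it is interior, $a_n>0$ for $n\ge2$, and, for some $n_0$,
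$$\alpha_m>\alpha_n\quad\text{and}\quad\alpha_m\ne\alpha_n+1\qquad\text{whenever }m>n\ge n_0.\tag{2}$$
For instance, (2) holds for $a_n=p/n$ with $0<p<1$.

Only the papers in an unknown infinite set $O=\{o_1<o_2<\cdots\}$ survive. We call $O$ the *pattern*, and put $o_0=0$ and $\Delta_r=o_{r+1}-o_r$. The pattern is common to all colleagues. It is either deterministic, or independent of the co-author sets and conditioned upon. It has *positive density* if $r/o_r$ converges to a positive limit.

The *record* of a colleague is the sequence $Y_r=\xi_{o_r}$, $r\ge1$. We write $[r]=\{1,\dots,r\}$ and $Y_{1:r}=(Y_1,\dots,Y_r)$. As $L\to\infty$, the surviving papers of one author reveal the law of the record. An *explanation* is any pair $(O',F')$, with $F'$ taking values in $[0,1]$, that produces this law. Primes always refer to a second explanation.

### 2.2. Estimation framework

Consider the linear sub-model and fix $r\ge2$. Put $Z_0=1$ and $Z_j=Y_{r+2}\cdots Y_{r+j+1}$. For each $j\ge0$, consider the following linear equations in $(\rho,c_0,\dots,c_j)$:
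$$\mathbb E\bigg[\Big(Y_{r+1}Z_j-\rho\,Y_rZ_j-\sum_{i=0}^jc_iZ_i\Big)\,\mathbb I(Y_{1:r-1}=y)\bigg]=0,\qquad y\in\{0,1\}^{r-1}.\tag{3}$$
Replace the expectations by averages over the $L$ colleagues, and let $\hat\rho(j)$ be the first coordinate of the least squares solution.

Given an upper bound $D$ for $\Delta_r$, form the matrix
$$\hat M=\bigg(\frac{\hat\rho(2i)-\hat\rho(2j+1)}{2i-2j-1}\bigg)_{0\le i,j<D}.$$
Let $\hat\Delta_r$ be the number of its singular values that exceed $L^{-1/4}$. Next, find monic polynomials $\hat P,\hat Q$ of degree $\hat\Delta_r$ with
$$\hat P(j)=\hat\rho(j)\hat Q(j),\qquad 0\le j<2\hat\Delta_r.\tag{4}$$
If the roots of $\hat Q$ are $x_1>x_2>\cdots$, put $\hat a_{r,i}=-1/x_i$. This estimates the slope of the $i$-th paper written after the $r$-th survivor. An estimator that is undefined is set to zero.

## 3. Indices for detecting lost papers

For a linear model with positive slopes, the *regression index* is the rational function
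$$\rho_r(x)=\prod_{l=o_r}^{o_{r+1}-1}\frac{x+1+\alpha_l}{x+\alpha_{l+1}}.\tag{5}$$
We will see that (3) measures its values at small integers.

For a general model, let $H_r$ be the matrix with entries $\mathbb P(Y_{1:r+s}=(y,y'))$. Its rows are indexed by $y\in\{0,1\}^r$, and its columns by binary words $y'$ of any length $s\ge0$. The *rank index* is $R_r=\operatorname{rank}H_r$. Past and future are independent given the current count, so every explanation satisfies
$$R_r\le o'_r+1.\tag{6}$$
Thus at least $R_r-r-1$ papers were lost before the $r$-th survivor.

Finally, for interior $F$, the *order ratio* is
$$\kappa_n(k)=\frac{(1-F_n(k))\,F_{n+1}(k)}{F_n(k)\,(1-F_{n+1}(k+1))},\qquad 0\le k<n.$$
Given $m_{n-1}=k$, it compares the probabilities that $(\xi_n,\xi_{n+1})$ equals $(0,1)$ and $(1,0)$. It does not depend on $k$ in mixtures of the model of Rasch (1960).

For an integer $c\ge1$, we say that $\kappa_n$ is *$c$-periodic* if there is $d\in[c]$ with $\kappa_n(k+d)=\kappa_n(k)$ for all $c\le k<n-c$. We call $F$ *exceptional* if, for some $c$, $\kappa_n$ is $c$-periodic for all large $n$.

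## 4. Theory

### 4.1. The linear sub-model

We first connect (3) with (5).

**Lemma 4.1.** *Let $F$ be interior and linear, with $a_n>0$ for $n\ge2$. If $r>o_{j+1}$, then (3) has a unique solution, and its first coordinate is $\rho_r(j)$.*

The lemma needs no assumption on the rank of the instruments. It is the starting point for our main result.

**Theorem 4.2.** *Let $(O,F)$ and $(O',F')$ explain the same record. Suppose that both patterns have positive density, and that both models are linear and non-resonant. Then*
$$o'_r=o_r\ \text{ for all large }r,\qquad (a'_n,b'_n)=(a_n,b_n)\ \text{ for all large }n.$$
*Moreover, $m_n$ has the same law under both explanations for all large $n$.*

In particular, the record determines the expected number of co-authors, $L(a_n\mathbb Em_{n-1}+b_n)$, of every sufficiently late lost paper.

Suppose that papers survive independently with an unknown probability $q>0$. The surviving event times have intensity $q\lambda(t)$, so they cannot separate $q$ from $\lambda$. Within the class of Theorem 4.2 the author lists do, since $q=\lim r/o_r$ almost surely.

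*Remark 4.3.* An initial part of the career has to be excluded. If the first three papers are lost, their five parameters $b_1,a_2,b_2,a_3,b_3$ affect the record only through the law of $m_3$, which has three degrees of freedom.

*Example.* Mukherjee et al. (2023) illustrate their model with $a_n=0.4/n$ and $b_n=0.05(1-1/\log(n+2))$. This model is non-resonant. If $o_r=n$ and exactly two papers are lost before the next survivor, then
$$\rho_r(x)=\frac{(u+1)(u+3.5)(u+6)}{(u+2.5)(u+5)(u+7.5)},\qquad u=x+2.5n.$$
Each lost paper contributes one extra zero and one extra pole.

### 4.2. Finitely many losses in the non-parametric model

We now drop linearity. The next result covers, for example, a career whose beginning predates the database.

**Theorem 4.4.** *Let $F$ be interior and not exceptional, and suppose that $h<\infty$ papers are lost.*

*(a) For all large $r$, we have $R_r=r+h+1$.*

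*(b) Every interior explanation $(O',F')$ with finitely many losses has exactly $h$ losses. It satisfies $F'_n=F_n$ for every $n$ after the last paper lost in either explanation.*

In (b), the competing explanation is not assumed to be generic, minimal or non-exceptional.

### 4.3. Two special cases in which losses are invisible

Say that $F$ *reveals finite losses* if, whichever finite set of papers is lost, all interior explanations with finitely many losses agree on the number lost. For linear models the condition in Theorem 4.4 is necessary as well as sufficient.

**Corollary 4.5.** *An interior linear model, with slopes of any sign, fails to reveal finite losses if and only if one of the following holds:*

*(i) $a_n=0$ for all large $n$;*

*(ii) there are constants $\beta,\tau$ such that $F_n(k)=(k+\beta)/(n+\tau)$ for all large $n$.*

Case (i) is the memoryless model and case (ii) is Pólya's urn. In the latter, $\alpha_{n+1}=\alpha_n+1$ and every factor of (5) cancels.

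### 4.4. Arbitrary losses in the non-parametric model

Here "almost every $F$" refers to independent uniform choices of the numbers $F_n(k)$.

**Theorem 4.6.** *(a) Fix any pattern $O$. For almost every $F$ and every $r\ge1$,*
$$\min_{(O',F')}(o'_r+1)=R_r=\min_{0\le s\le r}2^{r-s}(o_s+1),\tag{7}$$
*where the first minimum is over all explanations.*

*(b) Let $F$ be interior. Suppose that $R_r=o_r+1$ for all $r\ge r_0$, and that $\Delta_r=1$ infinitely often. Let $(O',F')$ be an interior explanation with $o'_r=R_r-1$ for all $r\ge r_0$. Then $F'_n=F_n$ for every $n>o_{r_0}$ such that paper $n$ survives or is the only paper lost in its gap.*

*(c) The law of every binary sequence has an explanation with $o'_r=2^r-1$ for all $r$.*

By (7), generically, the least possible serial numbers are all correct if and only if
$$o_r-o_{r-1}-1\le o_{r-1}\qquad\text{for all }r\ge1.$$
In words, no gap may be longer than the career preceding it.

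If $\limsup o_{r+1}/o_r<2$, then $(o_s+1)/2^s$ eventually decreases to zero, so generically $o_r=R_r-1$ for all large $r$. This allows as few as $O(\log N)$ survivors among the first $N$ papers. If $\liminf o_{r+1}/o_r>2$, then (c) gives an eventually shorter explanation, whatever $F$ is.

### 4.5. Asymptotic properties of the estimators

**Theorem 4.7.** *Let $F$ be linear and non-resonant. Fix $r$ and $D$ with $o_r\ge n_0$, $\Delta_r\le D$ and $r>o_{2D}$. There are constants $C,c>0$, not depending on $L$, such that*
$$\mathbb P(\hat\Delta_r\ne\Delta_r)\le Ce^{-c\sqrt L}.$$
*Moreover, as $L\to\infty$, the vector $\sqrt L\,(\hat a_{r,i}-a_{o_r+i})_{i\in[\Delta_r]}$ converges in law to a centred normal vector.*

These estimators use only the first $r+2D$ surviving papers.

## 5. Conclusion

We have shown that lost papers leave a recoverable trace in the mean-field model of collaboration. In non-resonant linear models, survivors of positive density determine the positions and parameters of all sufficiently late lost papers. Without a parametric form, finitely many losses can be counted in every interior, non-exceptional model.

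Our results have some limitations. The identification theorems use the law of an infinite record. We give estimators only for gaps and slopes, and we do not control the constants in Theorem 4.7. Since high moments are involved, the required $L$ may be very large, and we have not applied the method to data. We also do not claim that every exceptional non-linear model hides its losses. Optimal sample sizes, and losses that depend on the co-authors, remain to be studied.

## Appendix A. Proofs of our main results

We start with notation and two lemmas that several proofs share.

Let $V_n$ be the space of real functions on $\{0,\dots,n\}$, and $\mathcal P_d$ the space of real polynomials of degree at most $d$. We identify a function with the operator of multiplication by it. Define maps $V_n\to V_{n-1}$ by
$$A^0_nf(k)=(1-F_n(k))f(k),\qquad A_n^1f(k)=F_n(k)f(k+1),\qquad T_n=A^0_n+A^1_n.$$
For $o_r\le n<o_{r+1}$ and $f\in V_n$, put
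$$(\Pi_nf)(y)=\mathbb E\big[f(m_n)\,\mathbb I(Y_{1:r}=y)\big],\qquad y\in\{0,1\}^r,$$
and let $K_n=\ker\Pi_n$. By (1), for $\varepsilon\in\{0,1\}$,
$$(\Pi_nf)(y,\varepsilon)=(\Pi_{n-1}A_n^\varepsilon f)(y)\quad\text{if }n\in O,\qquad \Pi_n=\Pi_{n-1}T_n\quad\text{if }n\notin O.\tag{8}$$

Suppose that $F$ is interior. Then $m_n$ has support $\{0,\dots,n\}$, so $K_n$ contains no coordinate vector. Let $W_n\subseteq V_n$ consist of the functions $k\mapsto\mathbb E[Z\mid m_n=k]$, where $Z$ depends on finitely many of $Y_{r+1},Y_{r+2},\dots$. Then $1\in W_n$, and the column space of $H_r$ is $\Pi_nW_n$.

Put
$$w_n(k)=\prod_{i<k}\frac{1-F_n(i)}{F_n(i)},\qquad v_n(k)=(1-F_n(k))w_n(k),\qquad\theta_n=\frac{w_n}{v_{n+1}}.$$
Here $w_n,\theta_n\in V_n$ and $v_n\in V_{n-1}$ are positive. With $S^\varepsilon u(k)=u(k+\varepsilon)$, direct substitution gives
$$A_n^\varepsilon=v_nS^\varepsilon w_n^{-1},\qquad\frac{\theta_n(k+1)}{\theta_n(k)}=\kappa_n(k).\tag{9}$$
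For $g=(g_0,\dots,g_c)$ and any $m\ge c$, define $G_g:V_m\to V_{m-c}$ by $G_gu(k)=\sum_ig_iu(k+i)$.

**Lemma A.1.** *If $F$ is interior, then $\dim K_{o_r}\le o_r-r$.*

*Proof.* We have $K_0=0$, and $K_n\ne V_n$ for all $n$. If $n\in O$, then $A_n^0K_n+A_n^1K_n\subseteq K_{n-1}$ by (8). So (9) and Lemma B.1 give $\dim K_n\le\dim K_{n-1}$. If $n\notin O$, then $K_n=T_n^{-1}K_{n-1}$. The kernel of $T_n$ is one-dimensional, so the dimension rises by at most one. ∎

**Lemma A.2.** *Consider two interior explanations of a record. Call $r$ good if $R_r=o_r+1=\operatorname{rank}\Pi'_{o'_r}$. For good $r$, the map $\Psi_r=\Pi_{o_r}^{-1}\Pi'_{o'_r}$ is well defined and $\Psi_r1=1$. If $r$ and $r+1$ are good, then*
$$B_rA^\varepsilon_{o_{r+1}}\Psi_{r+1}=\Psi_rB'_rA'^{\,\varepsilon}_{o'_{r+1}},\qquad\text{where }B_r=T_{o_r+1}\cdots T_{o_{r+1}-1}.\tag{10}$$
*If also $\Delta_r=\Delta'_r=1$, write $n=o_{r+1}$ and $n+c=o'_{r+1}$. Then $c\ge0$, and there is a non-zero $g\in\mathbb R^{c+1}$ with*
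$$\Psi_{r+1}=w_nG_g(w'_{n+c})^{-1},\qquad\Psi_r=v_nG_g(v'_{n+c})^{-1}.\tag{11}$$
*When $c=0$, both maps are the identity.*

*Proof.* For good $r$, the map $\Pi_{o_r}$ is injective, and both $\Pi_{o_r}$ and $\Pi'_{o'_r}$ have the column space of $H_r$ as their range. Both send $1$ to the law of $Y_{1:r}$. This proves the first assertion.

Evaluate $\Pi_{o_{r+1}}\Psi_{r+1}f=\Pi'_{o'_{r+1}}f$ at $(y,\varepsilon)$, apply (8), and cancel $\Pi_{o_r}$. This gives (10). We have $c\ge0$ by (6), and (11) follows from (9), (10) and Lemma B.2. When $c=0$, the two maps are diagonal and fix $1$. ∎

**Proof of Lemma 4.1.** In the linear sub-model, the formulae for $A^\varepsilon_n$ and $T_n$ define operators on polynomials, compatible with restriction to $V_n$. Let $e_j(k)=\binom kj$ and $e_{-1}=0$. The identities $e_j(k+1)=e_j(k)+e_{j-1}(k)$ and $ke_j=(j+1)e_{j+1}+je_j$ give
$$\begin{aligned}T_ne_j&=a_n\big[(\alpha_n+j)e_j+(\beta_n+j-1)e_{j-1}\big],\\ A^1_ne_j&=a_n\big[(j+1)e_{j+1}+(\beta_n+2j)e_j+(\beta_n+j-1)e_{j-1}\big].\end{aligned}\tag{12}$$
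So for $n\ge2$, $T_n$ preserves degrees and $A_n^1$ raises them by exactly one.

We claim that, for $d\ge1$,
$$\Pi_n\text{ is injective on }\mathcal P_d\text{ whenever }\#(O\cap[n])\ge o_d.\tag{13}$$
Suppose that $\Pi_nf=0$ for a non-zero polynomial $f$ of degree $t\le d$. Move backwards from time $n$ to time $o_d$, applying $T_l$ at each lost paper and either $T_l$ or $A_l^1$ at each survivor. By (8), every resulting polynomial restricts to an element of $K_{o_d}$.

There are at least $o_d-d$ survivors in $(o_d,n]$, so we obtain polynomials of each degree $t,t+1,\dots,t+o_d-d$. These degrees are at most $o_d$, so the restrictions to $\{0,\dots,o_d\}$ are linearly independent. Hence $\dim K_{o_d}>o_d-d$, contrary to Lemma A.1. This proves (13).

Let $J$ be a finite set with $o_i>l$ for all $i\in J$. Define a polynomial $f_{J,l}$ by starting from $1$ and moving backwards to time $l$, applying $A^1$ at the papers $o_i$, $i\in J$, and $T$ at all others. For $l\ge1$ it has degree $\#J$. With $t=\#(O\cap[l])$,
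$$(\Pi_lf_{J,l})(y)=\mathbb E\Big[\mathbb I(Y_{1:t}=y)\prod_{i\in J}Y_i\Big].\tag{14}$$

Now take $l=o_r-1$, omit it from the notation, and let $J_i=\{r+2,\dots,r+i+1\}$. By (13) and (14), the system (3) is equivalent to the polynomial identity
$$f_{\{r+1\}\cup J_j}=\rho f_{\{r\}\cup J_j}+\sum_{i=0}^jc_if_{J_i}.$$
The polynomials on the right form a basis of $\mathcal P_{j+1}$. So there is a unique solution, and $\rho$ is a ratio of leading coefficients.

Put $n=o_r$, $N=o_{r+1}$ and $f=f_{J_j,N}$. The two polynomials to be compared are $T_n\cdots T_{N-1}A^1_Nf$ and $A^1_nT_{n+1}\cdots T_Nf$. By (12), the ratio of their leading coefficients is
$$\frac{\prod_{i=n}^{N-1}(\alpha_i+j+1)}{\prod_{i=n+1}^{N}(\alpha_i+j)}=\rho_r(j).\qquad∎$$

**Proof of Theorem 4.2.** Choose $\eta>0$ smaller than both densities, and put $d=\lfloor\eta r\rfloor$. Positive density implies $\Delta_r+\Delta'_r=o(r)$. Hence, for all large $r$,
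$$r>\max(o_d,o'_d)\qquad\text{and}\qquad d>\Delta_r+\Delta'_r.$$

*Step 1: gaps and slopes.* By Lemma 4.1, $\rho_r$ and $\rho'_r$ agree at $0,\dots,d-1$. Clearing denominators shows that they agree identically. By (2), nothing cancels in (5). So $\rho_r$ has exactly $\Delta_r$ poles, which in decreasing order are $-\alpha_{o_r+1},\dots,-\alpha_{o_{r+1}}$. The same holds for $\rho'_r$. Therefore there is an integer $s$ such that
$$o'_r=o_r+s\ \text{ for all large }r,\qquad a'_{l+s}=a_l\ \text{ for all large }l.$$
Put $\delta_l=\beta'_{l+s}-\beta_l$.

*Step 2: $\delta_l$ is eventually constant.* Fix a large $r$, and put $n=o_r$ and $N=o_{r+1}$. Let $n-1\le l\le N$. By (13), both $\Pi_l$ and $\Pi'_{l+s}$ are injective on $\mathcal P_d$. So by (14), the assignment
$$f_{J,l}\mapsto f'_{J,l+s},\qquad\#J\le d,$$
extends to a linear map $\Phi_l$ on $\mathcal P_d$. By (12), the leading coefficients of these polynomials depend only on the later slopes and gaps, which agree. Therefore
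$$\Phi_le_j=e_j+\phi_l(j)e_{j-1}+\text{terms of lower degree}$$
for some numbers $\phi_l(j)$, where we set $\phi_l(0)=0$.

Let $n\le l\le N$. By construction, $\Phi_{l-1}T_l=T'_{l+s}\Phi_l$ on $\mathcal P_d$. Apply this to $e_j$ and compare the coefficients of $e_{j-1}$, using (12). We get
$$(\alpha_l+j)\big(\phi_{l-1}(j)-\delta_l\big)=(\alpha_l+j-1)\big(\phi_l(j)-\delta_l\big),\qquad j\in[d].\tag{15}$$
For $l\in\{n,N\}$, we also have $\Phi_{l-1}A^1_l=A'^{\,1}_{l+s}\Phi_l$ on $\mathcal P_{d-1}$. Applying this to $e_j$ and comparing the coefficients of $e_j$ gives
$$(j+1)\big(\phi_{l-1}(j+1)-\delta_l\big)=j\big(\phi_l(j)-\delta_l\big),\qquad0\le j<d.\tag{16}$$
Start from (16) with $j=0$, and use (15) and (16) alternately. This yields
$$\phi_n(j)=\delta_n,\qquad\phi_N(j)=\delta_N,\qquad j\in[d].\tag{17}$$

Define
$$\omega_l(x)=\prod_{n<i\le l}\frac{x+\alpha_i-1}{x+\alpha_i},$$
so that $\omega_n=1$. For fixed $j\in[d]$, put $u_l=\omega_l(j)(\phi_l(j)-\delta_l)$. Then (15) reads $u_l=u_{l-1}+(\delta_{l-1}-\delta_l)\omega_{l-1}(j)$ for $n<l\le N$, and (17) says that $u_n=u_N=0$. Summing, we obtain
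$$\sum_{l=n}^{N-1}(\delta_l-\delta_{l+1})\,\omega_l(j)=0,\qquad j\in[d].$$
Since $d>N-n$, this is an identity of rational functions. For $l>n$, the function $\omega_l$ has a pole at $-\alpha_l$, and none of $\omega_n,\dots,\omega_{l-1}$ does. So the $\omega_l$ are linearly independent, and $\delta_n=\dots=\delta_N$. As this holds for every large $r$, $\delta_l$ is eventually equal to a constant $\delta$.

*Step 3: $s=\delta=0$.* For all large $l$ we now have $F'_{l+s}(k)=F_l(k+\delta)$ as polynomials. Fix a large $n$. Then $f'_{J,n+s}(k)=f_{J,n}(k+\delta)$ for every $J$, with no bound on $\#J$. Thus
$$\mathbb Ef_{J,n}(m_n)=\mathbb E\prod_{i\in J}Y_i=\mathbb Ef_{J,n}(m'_{n+s}+\delta).$$
The $f_{J,n}$ span all polynomials, so $m_n$ and $m'_{n+s}+\delta$ have the same law. Their supports are $\{0,\dots,n\}$ and $\{\delta,\dots,n+s+\delta\}$. Hence $\delta=0$ and $s=0$, and all three assertions follow. ∎

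**Proof of Theorem 4.4.** (a) After the last loss,
$$W_{n-1}=A^0_nW_n+A_n^1W_n,\qquad K_{n-1}\supseteq A^0_nK_n+A^1_nK_n.$$
Since $A^0_n$ is onto, $W_n=V_n$ implies $W_{n-1}=V_{n-1}$. So (9) and Lemma B.1 give the following alternative, valid for every interior model with finitely many losses.

(∗) Either $W_n=V_n$ for all large $n$, or $W_n\ne V_n$ for all large $n$ and $\dim W_n$ is eventually non-increasing.

Let $X_n$ denote either $K_n$ or, in the second case of (∗), $W_n$. Then $\dim X_n$ is eventually non-increasing, so it is eventually a constant $c$. Suppose that $c\ge1$.

For large $n$, the equality case of Lemma B.1 applies at both steps $n$ and $n+1$. It provides non-zero $g,\tilde g\in\mathbb R^{c+1}$ with
$$X_n=\ker(G_gw_n^{-1})=\ker(G_{\tilde g}v_{n+1}^{-1}).$$
If $g$ had only one non-zero entry, then $X_n$ would be a non-zero proper coordinate subspace. This is impossible, because $K_n$ contains no coordinate vector and $W_n$ contains $1$. So $g_i$ and $g_{i'}$ are non-zero for some $i<i'$.

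We have $\ker G_g=\ker(G_{\tilde g}\theta_n)$. By Lemma B.3, there is a nowhere vanishing $E$ with
$$E(k)g_t=\tilde g_t\,\theta_n(k+t),\qquad0\le k\le n-c,\quad0\le t\le c.$$
Hence $\theta_n(k+i')/\theta_n(k+i)$ does not depend on $k$. By (9), $\kappa_n(k+i')=\kappa_n(k+i)$ for $0\le k<n-c$. So $\kappa_n$ is $c$-periodic for all large $n$, contrary to our assumption.

Therefore $c=0$. This excludes the second case of (∗), and shows that $K_n=0$ for large $n$. Taking $n=o_r=r+h$ gives $R_r=r+h+1$.

(b) Let the second explanation have $h+c$ losses. By (a) and (6), $c\ge0$. Since $\dim W'_{o'_r}\ge R_r\to\infty$, the alternative (∗) gives $W'_n=V_n$ for large $n$. So all large $r$ are good in the sense of Lemma A.2.

Put $n=r+h$. Applying (11) to the pairs $(r-1,r)$ and $(r,r+1)$, we get
$$\Psi_r=w_nG_g(w'_{n+c})^{-1}=v_{n+1}G_{\tilde g}(v'_{n+c+1})^{-1}.$$
Comparing entries gives
$$\theta_n(k)g_t=\tilde g_t\,\theta'_{n+c}(k+t),\qquad0\le k\le n,\quad0\le t\le c.$$

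Suppose that $c\ge1$. Since $\ker\Psi_r=K'_{n+c}$ contains no coordinate vector, $g$ has non-zero entries at two places $i<i'$. By (9),
$$\kappa_n(k)=\kappa'_{n+c}(k+i)=\kappa'_{n+c}(k+i'),\qquad0\le k<n.$$
With $d=i'-i$, it follows that $\kappa_n(k+d)=\kappa_n(k)$ for $0\le k<n-d$. This holds for all large $n$, so $F$ is exceptional, a contradiction.

Hence $c=0$, and $\Psi_r$ is the identity for large $r$. That is, $(Y_{1:r},m_n)$ has the same law in both explanations. Suppose that papers $l,\dots,n$ survive in both. Then $\xi_l$ and $m_{l-1}=m_n-\xi_l-\dots-\xi_n$ are the same functions of $(Y_{1:r},m_n)$ in both explanations. So $F_l=F'_l$. ∎

**Proof of Corollary 4.5.** If $F$ fails to reveal finite losses, then it is exceptional by Theorem 4.4. Now $\kappa_n$ is a ratio of polynomials of degree at most two. For large $n$, the relation $\kappa_n(k+d)=\kappa_n(k)$ holds at more than four points, and hence identically. A periodic rational function is constant, so $\kappa_n$ is constant for all large $n$.

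If exactly one of $a_n,a_{n+1}$ vanishes, then $\kappa_n$ is strictly monotone on $\{0,\dots,n-1\}$. So either (i) holds, or $a_n\ne0$ for all large $n$. In the latter case,
$$\kappa_n(k)=\frac{(k+\beta_n-\alpha_n)(k+\beta_{n+1})}{(k+\beta_n)(k+1+\beta_{n+1}-\alpha_{n+1})}.$$
As $\alpha_n\ne0$, this is constant only if $\beta_{n+1}=\beta_n$ and $\alpha_{n+1}=\alpha_n+1$. That gives (ii).

Conversely, lose one sufficiently late paper. Under (i), the result is the complete record of the model with that paper's $b_n$ removed from the sequence. Under (ii), $\kappa_n\equiv1$ for large $n$, so the law of $(\xi_n)$ is invariant under finite permutations of the late indices. The result then has the law of the complete record of $F$ itself. In both cases there is an interior explanation with no losses. ∎

**Proof of Theorem 4.6.** Denote the last expression in (7) by $\mu_r$. Then $\mu_0=1$ and $\mu_r=\min(2\mu_{r-1},o_r+1)$.

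*A construction, and part (c).* Fix $s\ge0$. We build an explanation with $o'_t+1=2^{t-s}(o_s+1)$ for all $t\ge s$. Keep the true pattern and probabilities up to paper $o_s$. Define
$$\nu_s=m_{o_s},\qquad\nu_{t+1}=2\nu_t+Y_{t+1}.$$
The value of $\nu_t$ encodes $(m_{o_s},Y_{s+1},\dots,Y_t)$. We arrange for the new count at time $o'_t$ to be $\nu_t$.

Suppose that this holds at time $n=o'_t$. Insert $n$ lost papers, the $i$-th having $F'(k)=\mathbb I(k\ge2i-1)$. After $i$ of them, a count $\nu\le n$ has become $\nu+\min(\nu,i)$. So together they double the count. Follow them by a surviving paper with
$$F'(2\nu)=\mathbb P(Y_{t+1}=1\mid\nu_t=\nu),$$
computed in the true model, and give $F'$ arbitrary values at unreachable counts. Then $o'_{t+1}=2n+1$ and the count is $\nu_{t+1}$. By the Markov property at time $o_s$, the record has the correct law.

For $s=0$, the construction applies to any binary sequence, which proves (c). In view of (6), part (a) will follow once we show that $R_r\ge\mu_r$ for almost every $F$.

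*The rank, and part (a).* We use the fact that a non-zero polynomial is non-zero almost everywhere.

First, $W_n=V_n$ almost surely for each $n\ge1$. Indeed, choose sets $J$ of later survivors, one of each size $0,\dots,n$. The determinant of the $n+1$ functions $k\mapsto\mathbb E[\prod_{i\in J}Y_i\mid m_n=k]$ is a polynomial in finitely many entries of $F$. It is non-zero at any interior linear model with positive slopes, where these functions have degrees $0,\dots,n$.

Next we show by induction on $n$ that, for $o_r\le n<o_{r+1}$, any $\mu_r$ columns of $\Pi_n$ are almost surely independent. This is clear for $n=0$. Condition on $F_1,\dots,F_{n-1}$, and let $x_0,\dots,x_{n-1}$ be the columns of $\Pi_{n-1}$. Terms involving $x_{-1}$ or $x_n$ are read as zero. Fix $I\subseteq\{0,\dots,n\}$ of size $\mu_r$. It suffices to exhibit one $F_n$ for which the columns of $\Pi_n$ indexed by $I$ are independent.

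If $n\notin O$, then column $k$ is $(1-F_n(k))x_k+F_n(k-1)x_{k-1}$. Since $\mu_r\le o_r+1\le n$, some $j\in\{0,\dots,n\}$ lies outside $I$. Take $F_n(k)=\mathbb I(k\ge j)$. Column $k$ is then $x_k$ for $k<j$ and $x_{k-1}$ for $k>j$, and the induction hypothesis applies.

If $n=o_r$, then column $k$ is the pair $\big((1-F_n(k))x_k,\ F_n(k-1)x_{k-1}\big)$. Since $2\le\mu_r\le2\mu_{r-1}$, there is $j\in[n]$ such that both $I\cap[0,j)$ and $I\cap[j,n]$ have at most $\mu_{r-1}$ elements. Let $F_n$ be $0$ below $j-1$, $1/2$ at $j-1$, and $1$ above $j-1$. Column $k$ is then a non-zero multiple of $(x_k,0)$ for $k<j$, and of $(0,x_{k-1})$ for $k\ge j$. Again the induction hypothesis applies.

Thus $R_r=\operatorname{rank}\Pi_{o_r}\ge\mu_r$ almost surely.

*Part (b).* Every $r\ge r_0$ is good. By Lemma A.2, $\Psi_r$ is the identity for infinitely many $r$. We argue backwards from these. Suppose that $r\ge r_0$ and that $\Psi_{r+1}$ is the identity, and put $N=o_{r+1}$. By (10),
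$$B_rA^\varepsilon_N=\Psi_rB'_rA'^{\,\varepsilon}_N.$$
Row $j$ of either $B_rA^0_N$ or $B'_rA'^{\,0}_N$ has support exactly $\{j,\dots,j+\Delta_r-1\}$. Consider a combination of these rows whose first and last non-zero coefficients are at $j_1$ and $j_2$. It is non-zero at both $j_1$ and $j_2+\Delta_r-1$. So $\Psi_r$ is diagonal. It fixes $1$, so it is the identity.

Comparing entries for $\varepsilon=0$ and $\varepsilon=1$ now gives
$$B_r(j,k)(1-F_N(k))=B'_r(j,k)(1-F'_N(k)),\qquad B_r(j,k)F_N(k)=B'_r(j,k)F'_N(k).$$
Adding these, $B_r=B'_r$. Every column of $B_r$ is non-zero, so $F_N=F'_N$. If the gap contains a single paper, then $B_r=T_{N-1}$, which determines $F_{N-1}$. ∎

**Proof of Theorem 4.7.** Let $p$ be the law of $Y_{1:r+2D}$, and let $\hat p$ be its empirical version. By Lemma 4.1, the system (3) has full column rank for each $j<2D$. So near $p$, $\hat\rho(j)$ is a smooth function of $\hat p$, with value $\rho_r(j)$ at $p$.

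By (2) and (5),
$$\rho_r(x)=1+\sum_{l=o_r+1}^{o_{r+1}}\frac{\gamma_l}{x+\alpha_l},$$
with all $\gamma_l\ne0$. The population version $M$ of $\hat M$ therefore has entries
$$M_{ij}=-\sum_l\frac{\gamma_l}{(2i+\alpha_l)(2j+1+\alpha_l)}.$$
Cauchy matrices have full rank, so $M$ has rank $\Delta_r$. Singular values are Lipschitz functions of a matrix. Hence there is $c'>0$ such that, for large $L$, $\hat\Delta_r=\Delta_r$ whenever $\|\hat p-p\|_\infty\le c'L^{-1/4}$. Hoeffding's inequality gives the first assertion.

Write $\rho_r=P/Q$ with $P,Q$ monic and coprime of degree $\Delta_r$. On the event $\hat\Delta_r=\Delta_r$, (4) is a square linear system for the non-leading coefficients. We check that it is non-singular at $p$. A solution of the homogeneous system is a pair $\tilde P,\tilde Q$ of degree less than $\Delta_r$ such that $\tilde PQ-P\tilde Q$ vanishes at $2\Delta_r$ points. This polynomial has degree less than $2\Delta_r$, so it is zero. Then $Q$ divides $\tilde Q$, which forces $\tilde Q=\tilde P=0$.

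The roots of $Q$ are real, simple and non-zero. So the $\hat a_{r,i}$ are smooth functions of $\hat p$ near $p$, with values $a_{o_r+i}$ at $p$. The multinomial central limit theorem and the delta method finish the proof. ∎

## Appendix B. Technical lemmas

The first lemma below is an elementary case of the linear analogue of Vosper's theorem (see Bachoc et al., 2017). The second is a standard property of Kronecker's singular pencils (see Gantmacher, 1959). We include the short proofs.

Identify the dual of $V_m$ with $\mathcal P_m$, in a variable $z$, through $\langle u,z^k\rangle=u(k)$. The transposes of $S^\varepsilon$ and $G_g$ are then multiplication by $z^\varepsilon$ and by $g(z)=\sum_ig_iz^i$.

**Lemma B.1.** *Let $U\subseteq V_n$ have dimension $c\le n$, and put $U^-=S^0U+S^1U\subseteq V_{n-1}$. Then $\dim U^-\ge c$. If equality holds and $c<n$, then there is a non-zero $g\in\mathbb R^{c+1}$ such that $U$ and $U^-$ are the kernels of $G_g$ on $V_n$ and $V_{n-1}$, respectively.*

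*Proof.* Let $P$ be any space of polynomials of dimension $d\ge1$, and put $P_1=\{p\in P:zp\in P\}$. An element of largest degree shows that $P_1\ne P$. Since $zP_1=P\cap zP$,
$$\dim(P+zP)=2d-\dim P_1\ge d+1.$$
We claim that equality forces $P=g\mathcal P_{d-1}$ for some $g$. This is clear for $d=1$. For $d\ge2$, equality gives $\dim P_1=d-1$. The space $P_1+zP_1\subseteq P$ has dimension at least $d$, so it equals $P$. By induction, $P_1=g\mathcal P_{d-2}$, and the claim follows.

Now let $Q\subseteq\mathcal P_n$ be the annihilator of $U$, which has dimension $n+1-c$. The annihilator of $U^-$ is $P=\{p\in\mathcal P_{n-1}:p,zp\in Q\}$. Since $P+zP\subseteq Q$, we get $\dim P\le n-c$, that is, $\dim U^-\ge c$. If equality holds and $c<n$, then $P=g\mathcal P_{n-c-1}$ and $Q=g\mathcal P_{n-c}$, with $\deg g\le c$. ∎

**Lemma B.2.** *Let $n\ge1$ and $c\ge0$. Suppose that linear maps $\Psi:V_{n+c}\to V_n$ and $\Psi_-:V_{n+c-1}\to V_{n-1}$ satisfy $S^\varepsilon\Psi=\Psi_-S^\varepsilon$ for $\varepsilon=0,1$. Then both equal $G_g$ for the same $g\in\mathbb R^{c+1}$.*

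*Proof.* Transposing, $\Psi^\top p=\Psi_-^\top p$ and $\Psi^\top(zp)=z\Psi_-^\top p$ for $p\in\mathcal P_{n-1}$. With $g=\Psi^\top1$, induction gives $\Psi^\top z^k=z^kg$ for $k\le n$. The case $k=n$ shows that $\deg g\le c$. ∎

**Lemma B.3.** *Let $n\ge c$, let $g,\tilde g\in\mathbb R^{c+1}$ be non-zero, and let $\theta\in V_n$ vanish nowhere. If $G_g$ and $G_{\tilde g}\theta$ have the same kernel in $V_n$, then $EG_g=G_{\tilde g}\theta$ for some nowhere vanishing $E\in V_{n-c}$.*

*Proof.* Define the width of a non-zero vector as the distance between its first and last non-zero entries. The row space of $G_g$ is $g\mathcal P_{n-c}$, and widths add when polynomials are multiplied. So its vectors of least width are exactly the non-zero multiples of the rows. The same is true of $G_{\tilde g}\theta$, since scaling columns preserves supports.

The two matrices have the same row space, so their rows are proportional in pairs. In both matrices the rows are ordered by the position of their first non-zero entry. Hence row $k$ of one is proportional to row $k$ of the other. ∎
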